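\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\den}{\operatorname{den}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\rank}{\operatorname{rank}}

\title{Exact PageRank at One Rational Damping Factor\\ Determines Almost Every Undirected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On undirected random graphs with large degrees, PageRank is known to be close to an affine function of the degree. We show that its exact value can nevertheless encode the whole graph. Fix a rational damping factor, such as $0.85$, and take the uniform restart distribution. Then almost every graph is the only graph with its PageRank vector, and the unordered list of scores determines it up to isomorphism. More generally, for Erd\H{o}s--R\'enyi graphs and for the Stochastic Block Model with two equal communities, both with constant edge probabilities, PageRank is one-to-one on a family of graphs of probability $1-o(1)$. The same holds for transcendental damping factors. These are results on identifiability, and they do not give an efficient algorithm. The proof is arithmetic and uses a sieve for greatest common divisors on the Boolean cube.
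\end{abstract}

\noindent\textbf{Key-words:} PageRank, undirected random graphs, graph reconstruction, Stochastic Block Model, Smith normal form

\section{Introduction}

PageRank \cite{PBMW} summarizes a network by one number per vertex. These numbers are used to rank vertices, to find clusters \cite{ACL} and to match graphs \cite{GMS}. On undirected graphs they are often regarded as little more than the degrees; see \cite{Gro} for a discussion. Avrachenkov, Kadavankandy, Ostroumova Prokhorenkova and Raigorodskii \cite{AKOR} made this view precise. They proved that on random graphs with strong expansion and comparable degrees, PageRank with a delocalized restart distribution is asymptotically a mixture of that distribution and the degree distribution. For the Stochastic Block Model (SBM) they found an extra term that reflects the communities. With two equal communities and uniform restart, however, this term is zero. Further approximations were obtained in \cite{AKL,CZR,LCM}, and an upper bound by the degree, valid in every undirected graph, in \cite{HHL}.

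These results do not say how much PageRank knows beyond the degrees. The reconstruction theorems closest to this question start from other data. Any graph can be recovered from its $n$ personalized PageRank vectors by inverting a matrix \cite{HMMT}. Almost every graph is determined by its $n\times n$ walk matrix \cite{LS,OT} and, according to a recent preprint \cite{Xiang}, by its generalized spectrum. We know of no such theorem for one PageRank vector at one prescribed rational damping factor.

In this paper we show that, for any fixed rational or transcendental damping factor, the exact standard PageRank vector determines almost every graph. We prove this for Erd\H{o}s--R\'enyi (ER) graphs and for the SBM with two equal communities, with constant edge probabilities. Section~\ref{sec:main} states the result. In Section~\ref{sec:den} we show that degree-normalized PageRank has an almost maximal common denominator. In Section~\ref{sec:rec} we show that a second typical graph with the same PageRank would give more linear relations among the scores than such a denominator allows. We end with some open questions.

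Several ideas come from earlier work. Wang \cite{Wang} used an arithmetic condition to certify that a graph is determined by its generalized spectrum. Section~\ref{sec:merge} adapts ideas from the work of Wood \cite{Wood} and Nguyen and Wood \cite{NW1,NW2} on cokernels of random matrices. In particular, we reshuffle the neighbours of two vertices, and we restrict attention to primes that divide an already exposed determinant. Our additional task is to show that one \emph{deterministic} vector, the all-ones vector, almost generates the cokernel. This means excluding a condition of codimension two at all large primes together, as in Ekedahl's sieve \cite{Eke}, but with variables that take only two values. We do it with an auxiliary polynomial, in the spirit of the geometric view of greatest common divisors in \cite{Sil}.

\section{Definitions}

All graphs are simple and undirected, with vertex set $V=\{1,\dots,n\}$. We write $A$ for the adjacency matrix, $\one$ for the all-ones vector, $\e_i$ for the unit vectors, $d=A\one$ for the degree vector and $D=\operatorname{diag}(d)$. The PageRank vector with damping factor $\alpha\in(0,1)$ and uniform restart is
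\[
\pi(G)=\frac{1-\alpha}{n}\,(I-\alpha AD^{-1})^{-1}\one .
\]
For graphs with isolated vertices, any convention that commutes with relabelling may be used.

\begin{definition}
Let $p,q\in(0,1)$ be constants. The random graph $\mathcal G(n,p,q)$ has two communities, the first being $\{1,\dots,\lceil n/2\rceil\}$. Edges appear independently, with probability $p$ inside a community and $q$ between communities.
\end{definition}

The case $p=q$ is the ER graph, and $p=q=1/2$ is the uniform distribution on graphs. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$; no rate is implied. Constants $c,C>0$ may depend on $\alpha,p,q$ and may change from line to line. We always take $n$ large.

Let $\sigma\in\{\pm1\}^n$ be the vector of community labels, and put
\[
w=\tfrac{p+q}2\,n,\qquad \kappa=\min(p,q,1-p,1-q)^2,\qquad
\bar A=\tfrac{p+q}2\,\one\one^T+\tfrac{p-q}2\,\sigma\sigma^T .
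\]
Let $N_{uv}$ be the set of vertices other than $u,v$ that are adjacent to exactly one of $u,v$. The following properties hold w.h.p., by Chernoff's bound and the standard norm bound for random symmetric matrices \cite[Section~4.4]{Ver}.

\medskip
\noindent\textit{Property 1:} $\max_i|d_i-w|\le\sqrt n\log n$.

\noindent\textit{Property 2:} $\|A-\bar A\|_2\le C\sqrt n$, and hence $\|d-w\one\|_2=O(n)$.

\noindent\textit{Property 3:} $|N_{uv}|\ge\kappa n$ for all $u\ne v$.
\medskip

When $\alpha=a/b$ with integers $0<a<b$, we set
\begin{equation}\label{eq:M}
M=bD-aA,\qquad x=M^{-1}\one,\qquad\text{so that}\qquad \pi=\frac{b-a}{n}\,Dx .
\end{equation}
The matrix $M$ is integral and symmetric, $M\succeq(b-a)D$, and $(My)_i=\sum_jA_{ij}(by_i-ay_j)$. Under Property~1, Hadamard's inequality and diagonal dominance give
\begin{equation}\label{eq:det}
(cn)^n\le\det M\le(bn)^n,\qquad \|M^{-1}\|_2,\ \|M^{-1}\|_\infty=O(1/n).
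\end{equation}

For a pair $u<v$ and $j\in N_{uv}$, we call $\xi_j=A_{uj}$ a \emph{coin} of the pair. It records which of $u,v$ is adjacent to $j$. Given $N_{uv}$ and all other edges, the coins are independent and each outcome has probability at least $\kappa$. They are fair if $u,v$ lie in the same community. Turning $\xi_j$ from $0$ to $1$ adds to $M$ the matrix
\begin{equation}\label{eq:switch}
f\zeta_j^T+\zeta_jf^T,\qquad f=\e_u-\e_v,\qquad \zeta_j=\tfrac b2(\e_u+\e_v)-a\e_j .
\end{equation}

Finally, let $\TT=\mathbb Q/\Z$. For a nonsingular integer matrix $B$, let $K(B)$ be the group of vectors $y$ over $\TT$ with $By=0$. It has order $|\det B|$ and is isomorphic to $\bigoplus_i\Z/s_i(B)$, where the invariant factors are ordered so that $s_{i+1}\mid s_i$. We put $R_k(B)=\prod_{i>k}s_i(B)$. For an abelian group $\Gamma$ we write $\Gamma[Q]=\{y\in\Gamma:Qy=0\}$. The letter $r$ always denotes a prime, and $v_r$ its valuation.

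\section{Reconstruction from PageRank}\label{sec:main}

\begin{theorem}\label{th:main}
Fix $p,q\in(0,1)$ and a damping factor $\alpha\in(0,1)$ that is rational or transcendental. There are families $\mathcal T_n$ of graphs on $V$, closed under relabelling, such that $\mathcal G(n,p,q)\in\mathcal T_n$ w.h.p. and distinct graphs in $\mathcal T_n$ have distinct PageRank vectors.
\end{theorem}

\noindent\textit{Observations:}
\begin{enumerate}
\item Some graphs must be excluded, since all regular graphs have PageRank $\one/n$.
\item It suffices to treat rational $\alpha$. For a graph without isolated vertices, the scores are rational functions of $\alpha$ with rational coefficients. If two such graphs have the same scores at a transcendental $\alpha$, they have the same scores at $\alpha=1/2$.
\item For rational $\alpha$, finite precision is enough. By \eqref{eq:M} and \eqref{eq:det} every score has denominator at most $n(bn)^n$, so $(2+o(1))\,n\log_2n$ binary digits determine it. This is optimal up to a logarithmic factor when $p=q=1/2$. Indeed, $(1/2-\varepsilon)n$ digits per score distinguish only a vanishing fraction of the $2^{\binom n2}$ graphs.
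\end{enumerate}

Theorem~\ref{th:main} compares typical graphs only with each other. A counting argument extends the comparison to all graphs.

\begin{corollary}\label{cor:all}
Under the assumptions of Theorem~\ref{th:main}, w.h.p. $G=\mathcal G(n,p,q)$ is the unique most probable graph with PageRank vector $\pi(G)$. In particular, all but a fraction $o(1)$ of the graphs on $V$ share their PageRank vector with no other graph. These graphs are determined up to isomorphism by the unordered list of their scores.
\end{corollary}

\begin{proof}
Let $\mathcal B$ be the set of $G\in\mathcal T_n$ for which some $G'\ne G$ has $\pi(G')=\pi(G)$ and $\PP(G')\ge\PP(G)$. Choose one such $G'$ for each $G$. By Theorem~\ref{th:main}, the map $G\mapsto G'$ is injective and its values lie outside $\mathcal T_n$. Hence $\PP(\mathcal B)\le1-\PP(\mathcal T_n)=o(1)$. The second claim is the case $p=q=1/2$. For the last claim, a graph with the same unordered list of scores can be relabelled so that it has the same vector.
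\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, let $p\neq q$ and let the vertices be relabelled in an unknown way. Then w.h.p. the partition into communities can be recovered exactly from $\pi$, $\alpha$, $p$ and $q$.
\end{corollary}

\begin{proof}
Find the graph in $\mathcal T_n$ with the given PageRank. W.h.p., any two vertices have $(p^2+q^2)n/2+o(n)$ common neighbours if they are in the same community, and $pqn+o(n)$ otherwise.
\end{proof}

Thus the communities are present in standard PageRank although the community term of \cite{AKOR} vanishes. In the rest of the paper $\alpha=a/b$ and $G=\mathcal G(n,p,q)$.

\section{The denominator of PageRank}\label{sec:den}

Let $\den(G)$ be the least common denominator of $x_1,\dots,x_n$. The map $y\mapsto\one^Ty$ sends $K(M)=M^{-1}\Z^n/\Z^n$ onto the subgroup of $\TT$ generated by the $x_j$, which has order $\den(G)$. Therefore
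\begin{equation}\label{eq:ind}
\ind(G):=\frac{\det M}{\den(G)}=\bigl|\{y\in K(M):\one^Ty=0\}\bigr| .
\end{equation}
The next theorem says that almost nothing cancels in Cramer's rule for $x$.

\begin{theorem}\label{th:den}
Fix $p,q\in(0,1)$, a rational $\alpha\in(0,1)$ and $\delta>0$. Then $\den(G)\ge n^{(1-\delta)n}$ w.h.p.
\end{theorem}

We first prepare the tools for showing that $K(M)$ is almost cyclic, and then those for locating $\one$.

\subsection{Merging pairs of vertices}\label{sec:merge}

Put $L=\lceil n^{1/10}\rceil$, $H=\lceil n^{1/8}\rceil$ and $m=\lceil n^{1/2}\rceil$. A \emph{pairing} $\cP$ is a set of at most $2H$ disjoint pairs of vertices. Its \emph{blocks} are these pairs and the remaining single vertices. Let $\Pi$ be the matrix whose columns are the indicators of the blocks, and define
\[
M_\cP=\Pi^TM\Pi,\qquad
Y_\cP=\{\Pi\tilde y\in\TT^n:\ M_\cP\tilde y=\lambda\,\Pi^T\one\text{ for some }\lambda\in\TT\}.
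\]
Each $y\in Y_\cP$ determines its $\lambda$, and we identify $K(M_\cP)$ with the subgroup where $\lambda=0$. For a pair $P=\{u<v\}$ of $\cP$, define a homomorphism $\chi_P:Y_\cP\to\TT$ by
\begin{equation}\label{eq:chi}
\chi_P(y)=(My)_u-\lambda=\sum_jA_{uj}(by_u-ay_j)-\lambda .
\end{equation}
By \eqref{eq:switch}, $M_\cP$ and $Y_\cP$ do not depend on the coins of $P$, whereas $\chi_P(y)$ is an affine function of them.

For $t\le L$ let $P_t=\{2t-1,2t\}$ and $\cP_t=\{P_1,\dots,P_t\}$. We abbreviate $M_t=M_{\cP_t}$, $Y_t=Y_{\cP_t}$, $\chi_t=\chi_{P_t}$ and $N_t=N_{2t-1,2t}$. Let $\mathcal F_t$ be the $\sigma$-field of everything except the coins of $P_t$. These coins are fair. The next two lemmas are proved in Appendix~\ref{ap:merge}.

\begin{lemma}\label{lem:corank}
W.h.p., $s_L(M_\cP)$ divides $a$ for every pairing $\cP$.
\end{lemma}

\begin{lemma}\label{lem:nondeg}
Let $h=a^3b(b-a)$. Let $\mathcal E_t\in\mathcal F_t$ be the event that, for every $y\in Y_t$ with $hy\ne0$, more than $m$ of the elements $by_{2t}-ay_j$, $j\in N_t$, are nonzero. W.h.p., all of $\mathcal E_1,\dots,\mathcal E_L$ hold.
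\end{lemma}

It follows that $\chi_t$ nearly preserves the order of an element chosen without looking at the coins.

\begin{lemma}\label{lem:order}
Let $y\in Y_t$ be $\mathcal F_t$-measurable, of order $Q\le n^{2n}$, and let $g=Q/\ord\chi_t(y)$. Then $\mathbb E[\log g\mid\mathcal F_t]\le Cn^{3/4}\log n$ on $\mathcal E_t$.
\end{lemma}

\begin{proof}
A prime power $r^\nu$ dividing $Q$ divides $g$ exactly when $\chi_t(y')=0$, where $y'=(Q/r^\nu)y$ has order $r^\nu$. Each such prime power contributes $\log r$ to $\log g$. Those with $r^\nu\le hm$ contribute $O(m\log n)$ in total.

Let $r^\nu>hm$, and let $r^\mu$ be the largest power of $r$ below $m$, where $\mu\ge0$. Then $hr^\mu y'\ne0$. Applying $\mathcal E_t$ to $r^\mu y'$, we find $m$ coins whose coefficients $z_j=by'_{2t}-ay'_j$ in \eqref{eq:chi} have order at least $r^{\mu+1}\ge m$. Fourier inversion and H\"older's inequality, as in \cite{Hal}, give
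\[
\PP(\chi_t(y')=0\mid\mathcal F_t)\le\frac1{r^\nu}\sum_{k=1}^{r^\nu}\prod_j|\cos(\pi kz_j)|
\le\max_j\frac1{r^\nu}\sum_{k=1}^{r^\nu}|\cos(\pi kz_j)|^m\le\frac C{\sqrt m}.
\]
The last step holds because $kz_j$ is uniform on a subgroup of $\TT$ of order at least $m$. These prime powers therefore contribute at most $Cm^{-1/2}\log Q$ in expectation.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $B=\begin{pmatrix}\tilde B&\rho\\ \rho^T&*\end{pmatrix}$ be a symmetric integer matrix, where $\rho$ is a column and $B,\tilde B$ are nonsingular. Let $y\in K(\tilde B)$ have order $s=s_1(\tilde B)$, and let $g=s/\ord(\rho^Ty)$. Then $R_k(B)\le g^2R_{k+1}(\tilde B)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
The elements of $K(B)$ with last coordinate zero form the kernel of $\rho^T$ on $K(\tilde B)$. The quotient of $K(B)$ by this subgroup is cyclic. Hence $sK(B)$ is cyclic, and $Q=s_{k+1}(B)$ divides $s$.

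Write $(s/Q)y=Y/Q$ with $Y$ integral. Then $\rho^TY/Q$ has order at least $Q/g$ in $\TT$. If $Z/Q\in K(B)$ with $Z$ integral, then
\[
0\equiv(Y^T,0)\,BZ\equiv(\rho^TY)\,Z_{\rm last}\pmod Q .
\]
So the last coordinate takes at most $g$ values on $K(B)[Q]$. Moreover, the kernel of $\rho^T$ has index at least $Q/g$ in $K(\tilde B)[Q]$. Therefore
\[
Q^kR_k(B)=|K(B)[Q]|\le\frac{g^2}Q\,|K(\tilde B)[Q]|\le g^2Q^kR_{k+1}(\tilde B).\qedhere
\]
\end{proof}

\subsection{A sieve on the Boolean cube}

Consider pairs $(F,\tau)$ of polynomials in $k$ variables, of degrees at most $2$ and $1$. Such a pair has $k'=\binom{k+2}2+k+1$ coefficients. Put $\ell_k=\lceil k'2^{k/2}\rceil$. What matters below is that $\ell_k=o(2^k)$.

\begin{lemma}\label{lem:aux}
There is a nonzero integer polynomial $\Phi$ in the coefficients, of degree at most $\ell_k$ and homogeneous in $F$ and in $\tau$ separately, with the following property. If $F$ and $\tau$ have integer coefficients, then $\gcd(F(\eta),\tau(\eta))$ divides $\Phi(F,\tau)$ for every $\eta\in\{0,1\}^k$.
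\end{lemma}

\begin{proof}
For each $\eta$, the equations $F(\eta)=\tau(\eta)=0$ define a subspace of codimension two in $\mathbb Q^{k'}$. The polynomials of degree at most $\ell_k$ form a space of dimension $\binom{\ell_k+k'}{k'}$. Vanishing on one subspace imposes $\binom{\ell_k+k'-2}{k'-2}$ linear conditions. The ratio of these two numbers exceeds $(\ell_k/k')^2\ge2^k$. So some nonzero integer polynomial vanishes on all $2^k$ subspaces.

The subspaces are invariant under scaling $F$ and $\tau$ separately, so we may take $\Phi$ to be a nonzero bihomogeneous component of this polynomial. Replacing the two constant coefficients by $F(\eta)$ and $\tau(\eta)$ is a unimodular change of coordinates. In the new coordinates every monomial of $\Phi$ contains $F(\eta)$ or $\tau(\eta)$.
\end{proof}

The lemma is useful only when $\Phi(F,\tau)\ne0$. To ensure this we need one more fact. For $S\subset V$ and $T=V\setminus S$, eliminating $x_T$ from $Mx=\one$ gives $\Sigma x_S=\beta$, where
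\[
\Sigma=M_{SS}-M_{ST}M_{TT}^{-1}M_{TS},\qquad \beta=\one_S-M_{ST}M_{TT}^{-1}\one_T .
\]

\begin{lemma}\label{lem:generic}
Fix a finite set $S$ of positive integers and a nonzero real polynomial $\Psi$ in the variables $\Sigma_{il}$ $(i\le l)$ and $\beta_i$. Then $\Psi(\Sigma,\beta)\ne0$ w.h.p.
\end{lemma}

This lemma is proved in Appendix~\ref{ap:generic}.

\begin{proof}[Proof of Theorem~\ref{th:den}]
By \eqref{eq:det} it suffices to show that $\log\ind(G)/(n\log n)\to0$ in probability.

\emph{Step 1: few elements of $K(M)$ have $y_1=y_2$.} For each $t\le L$, choose $y^{(t)}\in K(M_t)$ of order $s_1(M_t)$ as a function of $M_t$. Let $g_t=s_1(M_t)/\ord\chi_t(y^{(t)})$. By Lemmas~\ref{lem:nondeg} and~\ref{lem:order} and Markov's inequality, $\sum_t\log g_t\le n$ w.h.p.

The block indicators of $\cP_t$, together with $\e_{2t-1}$, form a basis of the lattice spanned by the block indicators of $\cP_{t-1}$. In this basis $M_{t-1}$ has the form in Lemma~\ref{lem:chain}, with $\tilde B=M_t$ and $\rho^Ty=\chi_t(y)$. Iterating that lemma and then using Lemma~\ref{lem:corank}, we get w.h.p.
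\[
R_1(M_1)\le(g_2\cdots g_L)^2R_L(M_L)\le(g_2\cdots g_L)^2a^n .
\]
The group $K_0=\{y\in K(M):y_1=y_2\}$ is the kernel of $\chi_1$ on $K(M_1)$. Hence $|K_0|\le g_1R_1(M_1)\le C^n$ w.h.p.

\emph{Step 2: reduction to one greatest common divisor.} Let $f=\e_1-\e_2$ and let $\Pi$ be the matrix of $\cP_1$. Let $X$ be the positive multiple of $\Pi M_1^{-1}\Pi^T\one$ whose entries are integers with greatest common divisor $1$. It is $\mathcal F_1$-measurable, $f^TX=0$ and $\|X\|_\infty\le(Cn)^n$. Moreover
\[
MX=\lambda\one+\tau f
\]
for integers $\lambda>0$ and $\tau$. If $y\in K(M)$ and $\one^Ty=0$, then $\tau f^Ty=X^TMy=0$ and $(\det M)f^Ty=0$. So $f^Ty$ takes at most $\gcd(\det M,\tau)$ values on such $y$, and \eqref{eq:ind} gives
\begin{equation}\label{eq:red}
\ind(G)\le|K_0|\,\gcd(\det M,\tau).
\end{equation}

\emph{Step 3: a cube of graphs.} Fix $k$ and let $j_1<\dots<j_k$ be the first $k$ elements of $N_1$. Let $M(\eta)$ be the matrix obtained by setting their coins to $\eta\in\{0,1\}^k$. We extend it affinely to all $\eta\in\mathbb R^k$ by \eqref{eq:switch}. Define $F$ and $\tau(\cdot)$ by
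\[
F(\eta)=\det M(\eta),\qquad M(\eta)X=\lambda\one+\tau(\eta)f .
\]
Since $M(\eta)-M(0)$ has rank at most two, these are integer polynomials of degrees at most $2$ and $1$. Their coefficients are at most $n^{2n}$ in absolute value. We claim that w.h.p.
\begin{equation}\label{eq:nonzero}
\Phi(F,\tau)\prod_{\eta\ne\eta'}\bigl(\tau(\eta)-\tau(\eta')\bigr)\ne0,
\end{equation}
where $\eta,\eta'$ range over $\{0,1\}^k$.

Take $S=\{1,2,j_1,\dots,j_k\}$ and form $(\Sigma,\beta)$ from $M(0)$. Let $U$ be the orthogonal complement of $f$ in $\mathbb R^S$. Let $B$ be the compression of $\Sigma$ to $U$, and let $\rho$ and $\beta_U$ be the projections of $\Sigma f$ and $\beta$ on $U$. Put $\rho(\eta)=\rho+2\sum_i\eta_i\zeta_{j_i}\in U$. Block elimination shows that, up to nonzero factors independent of $\eta$, the polynomials $F$ and $\tau$ equal
\begin{equation}\label{eq:hat}
f^T\Sigma f-\rho(\eta)^TB^{-1}\rho(\eta)\qquad\text{and}\qquad f^T\beta-\rho(\eta)^TB^{-1}\beta_U .
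\end{equation}

Regard $(\Sigma,\beta)$ for a moment as free parameters. Take $f^T\Sigma f=f^T\beta=0$, and choose $\rho$ so that $\rho,\zeta_{j_1},\dots,\zeta_{j_k}$ is a basis of $U$. As $B$ and $\beta_U$ vary, the pairs \eqref{eq:hat} then fill a dense subset of $\mathbb R^{k'}$. The left side of \eqref{eq:nonzero} is a nonzero bihomogeneous polynomial. Evaluated at \eqref{eq:hat}, it is thus a nonzero rational function of $(\Sigma,\beta)$ that does not depend on $n$.

The index $j_k$ is bounded in probability. The matrix $\Sigma$ formed from $M(0)$ differs from the one formed from $M$ by one of $2^k$ fixed matrices, and $\beta$ is the same. So Lemma~\ref{lem:generic}, applied to finitely many sets and polynomials, proves \eqref{eq:nonzero}.

\emph{Step 4: averaging over the cube.} Let $g_\eta=\gcd(F(\eta),\tau(\eta))$. By Lemma~\ref{lem:aux}, the least common multiple of the $g_\eta$ divides $\Phi(F,\tau)$. Comparing valuations, we get on the event \eqref{eq:nonzero}
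\[
\prod_\eta g_\eta\le|\Phi(F,\tau)|\prod_{\eta\ne\eta'}\gcd\bigl(\tau(\eta),Q_{\eta\eta'}\bigr),
\qquad Q_{\eta\eta'}=|\tau(\eta)-\tau(\eta')| .
\]
The number $Q=Q_{\eta\eta'}=|\sum_i(\eta_i-\eta_i')\zeta_{j_i}^TX|$ is $\mathcal F_1$-measurable. When $Q\neq0$, the element $X/Q\in Y_1$ has order $Q$, and $\chi_1(X/Q)=\tau/Q$. So Lemma~\ref{lem:order} bounds the conditional mean of $\log\gcd(\tau,Q)$ on $\mathcal E_1$. Fixing $k$ fair coins multiplies this bound by at most $2^k$. Hence $\log\gcd(\tau(\eta),Q_{\eta\eta'})\le n$ w.h.p. for all $\eta\neq\eta'$, and w.h.p.
\[
\sum_\eta\log g_\eta\le3\ell_k\,n\log n .
\]
This last event does not depend on the $k$ coins, and their actual value is uniform on $\{0,1\}^k$. For every $\varepsilon>0$ it follows that
\[
\PP\bigl(\log\gcd(\det M,\tau)>\varepsilon n\log n\bigr)\le\frac{3\ell_k}{\varepsilon2^k}+o(1).
\]
Since $k$ is arbitrary, Step 1 and \eqref{eq:red} complete the proof.
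\end{proof}

\section{From the denominator to the graph}\label{sec:rec}

Let $G'$ be a second graph without isolated vertices, and mark its quantities with primes. If $\pi(G')=\pi(G)$, then \eqref{eq:M} gives
\begin{equation}\label{eq:same}
Dx=D'x',\qquad Ax=A'x',\qquad\text{hence}\qquad \bigl(A-A'DD'^{-1}\bigr)x=0 .
\end{equation}
The rows of the last matrix are linear relations among the $x_j$. We first show that most of their entries are integers.

\subsection{Recovering the degrees}

A sharper form of the approximation in \cite{AKOR} gives most degrees up to a bounded error. We remove this error by divisibility, using the following lemma, proved in Appendix~\ref{ap:equi}.

\begin{lemma}\label{lem:equi}
Fix a prime $r>b$. W.h.p. the following holds for every nonzero $y\in\mathbb F_r^n$ such that $My$ is a multiple of $\one$. The pair $(d_j,y_j)$ takes each value in $\mathbb F_r^2$ for at least $n/(2r^2)$ and at most $2n/r^2$ indices $j$.
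\end{lemma}

\begin{lemma}\label{lem:deg}
Fix $\Theta\ge1$ and $\delta>0$. There is a family $\mathcal D$ of graphs, closed under relabelling and of probability at least $1-C/\Theta^2-o(1)$, with the following property. If $G,G'\in\mathcal D$ have the same PageRank, then $\|d-d'\|_2\le C\Theta\sqrt n$, and $d_j=d'_j$ for all but at most $\delta n$ vertices. The constant $C$ does not depend on $\Theta$ or $\delta$.
\end{lemma}

\begin{proof}
Assume Properties 1 and 2. Let $\bar x=1/((b-a)w)$ and $\epsilon=x-\bar x\one$. Then $M\epsilon=\one-d/w$, so $\|\epsilon\|_2=O(1/n)$.

Let $z\in\{\one,\sigma\}$. The variable $z^T(d-w\one)$ has second moment $O(n^2)$. So with probability at least $1-C/\Theta^2$ we have $z^TM\epsilon=O(\Theta)$ for both choices of $z$. By Property 2, $\|Mz-(b-a\lambda_z)wz\|_2=O(n)$, where $\lambda_\one=1$ and $\lambda_\sigma=(p-q)/(p+q)$. It follows that $z^T\epsilon=O(\Theta/n)$, and so
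\[
\|A\epsilon\|_2\le\|\bar A\epsilon\|_2+\|(A-\bar A)\epsilon\|_2=O(\Theta n^{-1/2}).
\]
Since $\pi=\frac{1-\alpha}n(\one+aAx)$, this gives
\begin{equation}\label{eq:approx}
\Bigl\|\pi-\frac{1-\alpha}n\one-\frac{\alpha}{nw}d\Bigr\|_2\le C\Theta n^{-3/2}.
\end{equation}
Two graphs that satisfy \eqref{eq:approx} with the same $\pi$ have $\|d-d'\|_2\le C\Theta\sqrt n$. Thus, for a suitable integer $R=R(\Theta,\delta)$, at most $\delta n/3$ vertices have $|d_j-d_j'|>R$.

Choose a finite set $\mathcal Q$ of primes larger than $\max(R,b)$ such that
\[
\sum_{r\in\mathcal Q}\frac1{r^2}<\frac\delta{12R},\qquad \prod_{r\in\mathcal Q}\Bigl(1-\frac1r\Bigr)<\frac\delta6 .
\]
This is possible because $\sum1/r$ diverges. Modulo any fixed integer, the degrees are asymptotically uniform and pairwise independent. By Chebyshev's inequality, w.h.p. at most $\delta n/3$ degrees have no prime factor in $\mathcal Q$. Let $\mathcal D$ consist of the graphs that have this property and satisfy Property 1, \eqref{eq:approx}, and the conclusion of Lemma~\ref{lem:equi} for all $r\in\mathcal Q$.

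Let $G,G'\in\mathcal D$ have the same PageRank, and let $y,y'$ be primitive integer vectors proportional to $x,x'$. The vectors $Dy$ and $D'y'$ are proportional by \eqref{eq:same}. By Lemma~\ref{lem:equi}, both are nonzero modulo each $r\in\mathcal Q$. So they vanish modulo $r$ at the same coordinates.

Suppose now that $0<|d_j-d_j'|\le R$ and that $r\in\mathcal Q$ divides $d'_j$. Then $d_j$ lies in one of at most $2R$ nonzero residue classes modulo $r$, and therefore $r\mid y_j$. By Lemma~\ref{lem:equi}, the number of such $j$ is at most $\sum_{r\in\mathcal Q}4Rn/r^2<\delta n/3$. The three exceptional sets together contain at most $\delta n$ vertices.
\end{proof}

\subsection{Linear relations among the scores}

The rows of $M$ have length of order $n$, while a relation with bounded entries has length $O(\sqrt n)$. Each independent short relation therefore lowers the denominator.

\begin{lemma}\label{lem:rank}
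Let $G$ satisfy Property 1 and $\den(G)\ge n^{(1-\delta)n}$. Let $B$ be a matrix with $Bx=0$. Suppose that the entries of its $j$th column lie in $k_j^{-1}\Z$, for a positive integer $k_j$, and have absolute value at most $\Gamma_j$, where $\Gamma_j\ge1$. If $\prod_jk_j\Gamma_j\le n^{\omega n}$, then
\[
\rank B\le2(\delta+\omega)n+O(n/\log n).
\]
\end{lemma}

\begin{proof}
Let $t=\rank B$. Complete $t$ independent rows of $B$ by $n-t$ rows of $M$ to a nonsingular matrix $B_1$. Then $B_1x$ and $B_2=B_1\operatorname{diag}(k_j)$ are integral, and $x=\operatorname{diag}(k_j)B_2^{-1}B_1x$. So $\den(G)$ divides $\det B_2$. Divide column $j$ of $B_1$ by $\Gamma_j$ and apply Hadamard's inequality to the rows. This gives
\[
n^{(1-\delta)n}\le|\det B_2|\le n^{\omega n}\,n^{t/2}\,(2bn)^{n-t}.\qedhere
\]
\end{proof}

Next we exclude sparse relations altogether. For $\gamma>0$, let $\mathcal C_\gamma(d)$ be the set of nonzero vectors $z$ that have at most $\gamma n$ nonzero entries and are of the form
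\[
z_j=\varepsilon_j-\varepsilon'_j\,d_j/d'_j,\qquad \varepsilon,\varepsilon'\in\{0,1\}^n,\quad d'\in\{1,\dots,n\}^n,\quad\|d'-d\|_1\le\gamma n .
\]

\begin{lemma}\label{lem:sparse}
There is $\gamma=\gamma(\alpha,p,q)>0$ such that w.h.p. no $z\in\mathcal C_\gamma(d)$ satisfies $z^Tx=0$.
\end{lemma}

\begin{proof}
Call a number \emph{small} if it is at most $\exp(\varphi(\gamma)n)$ for large $n$, where $\varphi(\gamma)\to0$ as $\gamma\to0$. A vector of $\mathcal C_\gamma(d)$ is specified by $d'$, its support, and the values of $\varepsilon,\varepsilon'$ on the support. So $|\mathcal C_\gamma(d)|$ is small. Call a graph \emph{good} if it has Properties 1 and 3 and $\den\ge n^{(1-\gamma)n}$. By Theorem~\ref{th:den}, $G$ is good w.h.p.

If $z\ne0$ and $z^Tx=0$, then $M^{-1}z$ is nonzero and its entries sum to zero. Hence $f^TM^{-1}z\ne0$ for some $f=\e_u-\e_v$. Fix $u<v$ and condition on everything except the coins of this pair, assuming $|N_{uv}|\ge\kappa n$. Each outcome $\xi$ of the coins has probability at most $(1-\kappa)^{\kappa n}$. The degree vector takes at most $n$ values, so the number of candidates $z$ is small. Fix one of them, and let $\Omega$ be the set of outcomes that give a good graph with $z^Tx=0$ and $f^TM^{-1}z\ne0$. It suffices to show that $|\Omega|$ is small, since a union bound then applies for $\gamma$ close to $0$.

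Scale $z$ to an integer vector with $\|z\|_\infty\le n^{\gamma n+1}$. Fix $\xi^\circ\in\Omega$, with graph $G^\circ$, matrix $M^\circ$ and vector $x^\circ$. For $\xi\in\Omega$, \eqref{eq:switch} gives
\[
M=M^\circ+f\zeta^T+\zeta f^T,\qquad \zeta=\sum_j(\xi_j-\xi^\circ_j)\zeta_j,\qquad 2\zeta\in\Z^n .
\]
Let $y=M^{-1}z$. Then $\one^Ty=0$, so $y$ modulo $\Z^n$ belongs to the group in \eqref{eq:ind}, whose order is $\ind(G)\le b^nn^{\gamma n}$. Thus $\ind(G)\,y$ is an integer vector with entries at most $n^{3\gamma n}$ in absolute value. Furthermore,
\[
0=z^Tx^\circ=y^TMx^\circ=(y^Tf)(\zeta^Tx^\circ)+(y^T\zeta)(f^Tx^\circ).
\]
Writing $2y^T\zeta/y^Tf=g/k$ in lowest terms, we obtain
\begin{equation}\label{eq:rel}
\Bigl(2\zeta+\frac gk f\Bigr)^Tx^\circ=0,\qquad |g|\le n^{4\gamma n},\quad 1\le k\le n^{4\gamma n}.
\end{equation}

We claim that the number of values of $k$ needed is small. If $f^Tx^\circ=0$, we may replace $g/k$ by $0/1$ in \eqref{eq:rel}. Otherwise $k$ divides the fixed nonzero integer $\den(G^\circ)f^Tx^\circ$, whose absolute value is at most $(bn)^n$. This integer has at most $3n$ prime factors above $\sqrt n$, counted with multiplicity, and $k$ uses at most $8\gamma n$ of them. The part of $k$ made of primes up to $\sqrt n$ has at most $(n^2)^{\sqrt n}$ possible values. This proves the claim.

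Now fix $k$, and apply Lemma~\ref{lem:rank} to $G^\circ$ and the relations \eqref{eq:rel}. We take $k_j=k$, $\Gamma_j=n^{5\gamma n}$ for $j\in\{u,v\}$, and $k_j=1$, $\Gamma_j=2a$ otherwise, so that $\omega=19\gamma$ is admissible. These relations therefore span a space of dimension at most $41\gamma n$. On $N_{uv}$ they equal $-2a(\xi-\xi^\circ)$. An affine space of dimension $t$ contains at most $2^t$ points of the cube, because $t$ coordinates determine the others \cite{Odl}. So at most $2^{41\gamma n}$ outcomes share the same $k$, and $|\Omega|$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Observation 2 we may assume that $\alpha$ is rational. Take $\gamma$ from Lemma~\ref{lem:sparse}, fix $\Theta\ge1$, and let $\delta>0$ be small in terms of $\gamma$ and $\Theta$.

A symmetric matrix is determined by any set of its rows that is a basis of its row space. So there are at most $2^n3^{8\delta n^2}$ symmetric $\{0,\pm1\}$-matrices of rank at most $8\delta n$. One with $s$ nonzero entries has the form $A-A'$ for some graph $G'$ with probability at most $(1-\kappa)^{s/2}$. Hence, for a constant $C_0$ independent of $\delta$, w.h.p.
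\begin{equation}\label{eq:low}
\text{for every }G',\quad \rank(A-A')\le8\delta n\ \Longrightarrow\ A-A'\text{ has at most }C_0\delta n^2\text{ nonzero entries.}
\end{equation}
Let $\mathcal T$ consist of the graphs in $\mathcal D$ that satisfy $\den\ge n^{(1-\delta)n}$, \eqref{eq:low} and the conclusion of Lemma~\ref{lem:sparse}. This family is closed under relabelling, and $\PP(\mathcal T)\ge1-C/\Theta^2-o(1)$.

Let $G,G'\in\mathcal T$ have the same PageRank, and let $J=\{j:d_j\ne d_j'\}$. By Lemma~\ref{lem:deg} and the Cauchy--Schwarz inequality,
\[
|J|\le\delta n,\qquad\|d-d'\|_1\le C\Theta\sqrt\delta\,n\le\gamma n .
\]
The matrix $B=A-A'DD'^{-1}$ satisfies $Bx=0$ by \eqref{eq:same}. Its entries are at most $2$ in absolute value. Its $j$th column equals that of $A-A'$ if $j\notin J$, and has denominator $d'_j$ otherwise. Lemma~\ref{lem:rank} with $\omega=2\delta$ gives $\rank B\le7\delta n$, so $\rank(A-A')\le8\delta n$.

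Let $U$ be the set of rows of $A-A'$ with more than $\gamma n/2$ nonzero entries. By \eqref{eq:low}, $|U|\le2C_0\delta n/\gamma\le\gamma n/2$. For $i\notin U$, row $i$ of $B$ has at most $\gamma n/2+\delta n\le\gamma n$ nonzero entries, so it is zero by Lemma~\ref{lem:sparse}. Then row $i$ of $A-A'$ is zero as well. By symmetry, every row of $A-A'$ is supported in $U$, and so has at most $\gamma n/2$ nonzero entries. Thus $U$ is empty and $A=A'$.

Letting $\Theta$ grow sufficiently slowly with $n$ gives the families $\mathcal T_n$.
\end{proof}

\section{Conclusions}

On ER graphs and on the SBM with two equal communities, with constant edge probabilities, standard PageRank is close to an affine function of the degree. We have shown that its exact value at one fixed rational or transcendental damping factor still identifies the graph with high probability. In particular, at such a damping factor the list of scores is a complete isomorphism invariant for almost all graphs.

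Our proof does not cover irrational algebraic damping factors, vanishing edge probabilities, or Chung--Lu graphs with unequal expected degrees. For uniformly random graphs and rational $\alpha$, the number of binary digits needed per score lies between $(1/2-o(1))n$ and $(2+o(1))n\log_2n$, and it would be interesting to find its order. We also do not know whether the graph can be recovered in polynomial time.

\appendix

\section{Proofs of the lemmas in Section \ref{sec:merge}}\label{ap:merge}

\subsection{Proof of Lemma \ref{lem:corank}}

We only count graphs without isolated vertices, for which $B=M_\cP$ is positive definite. Suppose that $s_L(B)\nmid a$. Then $r^\nu\mid s_L(B)$ for some prime $r$, with $\nu=v_r(a)+1$.

Perform symmetric elimination over the $r$-integral rationals, as follows. Suppose that the least valuation $\mu$ of an entry of the current matrix is below $\nu$. If a diagonal entry has valuation $\mu$, use it as a pivot. Otherwise some principal $2\times2$ block is $r^\mu$ times a matrix invertible over this ring, and we use that block. Passing to the Schur complement removes one or two invariant factors of valuation $\mu<\nu$. The process therefore ends with a set $S$ of $s\ge L$ blocks of $\cP$, with complement $T$, such that
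\begin{equation}\label{eq:schur}
B_{SS}-B_{ST}B_{TT}^{-1}B_{TS}\equiv0\pmod{r^\nu}.
\end{equation}

Now fix $\cP$, $S$ and a block $i\in S$. Condition on all edges except those joining two different blocks of $S$. This fixes $B_{TT}$ and $B_{ST}$. By \eqref{eq:schur}, $r$ divides the principal minor of $B$ on $T\cup\{i\}$. This minor is positive, is at most $(Cn)^n$, and has at most $2n$ possible values. So $r$ belongs to a list of at most $n^3$ primes determined by the conditioning.

An off-diagonal entry of $B_{SS}$ is $-a$ times the number of edges between two blocks. For a given $r$, \eqref{eq:schur} prescribes each of these independent numbers modulo $r$. This has probability at most $(1-\kappa)^{\binom s2}$. Summing over $\cP$, $S$ and $r$ gives at most
\[
n^{4H+1}\sum_{s\ge L}n^{s+3}(1-\kappa)^{\binom s2}=o(1),
\]
because $H\log n=o(L^2)$.\qed

\subsection{Proof of Lemma \ref{lem:nondeg}}

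We bound the probability that $\mathcal E_t$ fails while Properties 1 and 3 and the conclusion of Lemma~\ref{lem:corank} hold. Fix $t$, put $u=2t$, and condition on the edges meeting $P_t$. We may assume $|N_t|\ge\kappa n$. Choose $m+1$ disjoint subsets of $N_t\setminus\{1,\dots,2L\}$, each of size $2H+1$. If $y$ violates $\mathcal E_t$, then $ay_j=by_u$ throughout one of them.

Fix one of these subsets and write it as $S\cup\{j_0\}$ with $|S|=2H$. Split $S$ into a set $\mathcal S$ of $H$ pairs, let $\cP=\cP_t\cup\mathcal S$, and define
\begin{align*}
Z&=\{z\in Y_\cP:\ z\text{ is constant on }S\cup\{j_0\},\ bz_u=az_{j_0}\},\\
Z_*&=\{z\in aZ:\ \chi_P(z)=0\text{ for all }P\in\mathcal S\}.
\end{align*}
If $y\in Y_t$ and $ay_j=by_u$ on $S\cup\{j_0\}$, then $ay\in Z$ and $a^2y\in Z_*$. With $h_0=ab(b-a)$, it is therefore enough to bound the probability that $h_0Z_*\ne0$.

Condition further on everything except the coins of the pairs $P\in\mathcal S$ at vertices $j\notin S\cup P_t$. This determines $M_\cP$ and $Z$. By Chernoff's bound, except with probability $ne^{-cH}$, every $j\notin S\cup P_t$ carries a coin for at least $\kappa H$ of these pairs.

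We may also assume that $|Z|\le(Cn)^n$ and that $aZ$ is generated by $L$ elements. These statements depend only on the conditioning, and we now derive them from Property 1 and Lemma~\ref{lem:corank}.

For the first, the equations $M_\cP\tilde z=\lambda\Pi^T\one$ and $bz_u=az_{j_0}$, where $z=\Pi\tilde z$, form a square integer system in $(\tilde z,\lambda)$. A nonzero real solution has $\lambda\neq0$, say $\lambda=1$. The equations at the blocks where $z$ is largest and smallest then give
\[
\frac1{(b-a)\max_id_i}\le z_j\le\frac1{(b-a)\min_id_i}\qquad\text{for all }j .
\]
Under Property 1 this contradicts $bz_u=az_{j_0}$. So the system is nonsingular, and Hadamard's inequality bounds $|Z|$. For the second, the subgroup $Z_0=Z\cap K(M_\cP)$ has cyclic quotient in $Z$. By Lemma~\ref{lem:corank}, $aK(M_\cP)$ is generated by $L-1$ elements, and hence so is its subgroup $aZ_0$.

If $h_0Z_*\ne0$, then $Z_*$ contains an element of order $Q=r^{v_r(h_0)+1}$ for one of the at most $n^2$ primes $r$ dividing $|Z|$. Fix $r$ and start with $\Gamma=(aZ)[Q]$, so that $|\Gamma|\le Q^L$. As long as $\Gamma$ contains some $z$ with $h_0z\ne0$, perform the following step.

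There is $j\notin S\cup P_t$ with $bz_{j_0}\ne az_j$. Indeed, otherwise the case $j=j_0$ gives $(b-a)z_{j_0}=0$, and the other cases and the definition of $Z$ then give $h_0z=0$. Choose an unused pair $P\in\mathcal S$ that has a coin at $j$. This is possible during the first $\lfloor\kappa H\rfloor$ steps. Expose the coins of $P$, and replace $\Gamma$ by the kernel of $\chi_P$ on $\Gamma$.

By \eqref{eq:chi}, each step has $\chi_P(z)\ne0$ with conditional probability at least $\kappa$. In that case $|\Gamma|$ is divided by at least $r$, which can happen at most $CL$ times. Since $L=o(H)$, the process lasts $\lfloor\kappa H\rfloor$ steps with probability at most $e^{-cH}$. An element of $Z_*$ of order $Q$ would never leave $\Gamma$, and would force the process to last that long. A union bound over $t$, the $m+1$ subsets and $r$ completes the proof.\qed

\section{Proof of Lemma \ref{lem:generic}}\label{ap:generic}

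We find edges that move $(\Sigma,\beta)$ approximately along a grid of full dimension. For large $n$ the set $S$ lies in the first community. Implied constants may depend on $S$ and on the integer $t$ below.

\emph{The effect of one edge.} Suppose that all degrees are $w+O(\sqrt n\log n)$. For $l\in S$, let $\phi^l$ equal $\e_l$ on $S$ and satisfy $(M\phi^l)_T=0$. Let $\phi^0$ vanish on $S$ and satisfy $(M\phi^0)_T=\one_T$. Then $\Sigma_{ll'}=(\phi^l)^TM\phi^{l'}$ and $\beta_l=\one^T\phi^l$.

By diagonal dominance, the absolute row and column sums of $M_{TT}^{-1}$ are $O(1/n)$. The identity $M_{TT}M_{TT}^{-1}=I$ then shows that its off-diagonal entries are $O(n^{-2})$. Also, all the vectors $\phi^l$, $l\in S\cup\{0\}$, have entries $O(1/n)$ on $T$.

Adding an edge $\{i,j\}$ with $i\in S$ and $j\in T$ adds to $M$ the matrix
\[
E=b(\e_i\e_i^T+\e_j\e_j^T)-a(\e_i\e_j^T+\e_j\e_i^T).
\]
Mark the new quantities with hats. On $T$ we have $\hat\phi^l-\phi^l=-\hat M_{TT}^{-1}(E\phi^l)_T$. So every entry of every $\phi^l$ changes by $O(n^{-2})$, except for $\phi^i_j$. The defining equations give
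\[
\hat\Sigma_{ll'}-\Sigma_{ll'}=(\hat\phi^l)^TE\phi^{l'},\qquad \hat\beta_l-\beta_l=-(\hat\phi^l)^TE\phi^0 .
\]
The increments are therefore
\begin{equation}\label{eq:incr}
\Delta\Sigma_{ii}=b+O(n^{-1}),\qquad \Delta\Sigma_{il}=-a\phi^l_j+O(n^{-2})\ \ (l\ne i),\qquad \Delta\beta_i=a\phi^0_j+O(n^{-2}),
\end{equation}
and all other increments are $O(n^{-2})$.

\emph{The values $\phi^l_j$.} Assume Properties 1 and 2, and let $\bar x=1/((b-a)w)$. Let $\psi^l=\phi^l-\e_l$ for $l\in S$, and let $\psi^0$ equal $\phi^0-\bar x\one$ on $T$ and zero on $S$. For $j\in T$,
\[
bd_j\phi^l_j=aA_{lj}+a(A\psi^l)_j,\qquad bd_j\phi^0_j=1+a\bar xd_j+a(A\psi^0)_j+O(1/n).
\]
We have $\|\psi^l\|_2=O(n^{-1/2})$ for $l\in S$. Since $(M\psi^0)_j=1-d_j/w+O(1/n)$ on $T$, we also have $\|\psi^0\|_2=O(1/n)$. By Property 2, all but $O(\sqrt n)$ \emph{exceptional} vertices $j$ satisfy
\[
|((A-\bar A)\psi^l)_j|\le n^{-1/4}\ \ (l\in S),\qquad |((A-\bar A)\psi^0)_j|\le n^{-3/4}.
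\]
On the first community $\bar A\psi^l$ has a constant value $\mu_l$, with $\mu_l=O(1)$ for $l\in S$ and $\mu_0=O(n^{-1/2})$. So every non-exceptional $j\in T$ in that community satisfies
\begin{equation}\label{eq:phi}
\phi^l_j=\frac{a(A_{lj}+\mu_l)}{bw}+o(n^{-1}),\qquad \phi^0_j=\bar\phi-\frac{d_j-w}{bw^2}+o(n^{-3/2}),
\end{equation}
where $\bar\phi=\alpha\bar x+(1+a\mu_0)/(bw)=O(1/n)$.

\emph{Choice of the edges.} Introduce one \emph{type} for each variable of $\Psi$: type $(i,l)$ for $\Sigma_{il}$ with $i\le l$, and type $(i,0)$ for $\beta_i$. Split the first community, minus $S$, into pools of linear size, one for each type. Let $d_j^*$ be the number of neighbours of $j$ in $T$. A vertex $j$ is a \emph{candidate} if it meets the condition of its pool:
\begin{itemize}
\item type $(i,i)$: $j$ has no neighbour in $S\setminus\{i\}$, and $|d_j^*-w|\le n^{2/5}$;
\item type $(i,l)$, $l>i$: its only neighbour in $S\setminus\{i\}$ is $l$, and $|d^*_j-w|\le n^{2/5}$;
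\item type $(i,0)$: $j$ has no neighbour in $S\setminus\{i\}$, and $|d^*_j-w-\sqrt n|\le n^{2/5}$.
\end{itemize}
By the Berry--Esseen theorem, each vertex of a pool is a candidate with probability at least $cn^{-1/10}$. Two of these events share only one edge, which changes each probability by $O(n^{-1/2})$, so their covariance is $O(1/n)$. By Chebyshev's inequality, w.h.p. each pool has at least $n^{4/5}$ candidates.

Fix an integer $t$ and choose $t$ candidates from each pool uniformly at random. W.h.p., Properties 1 and 2 hold and no chosen vertex is exceptional. For each chosen $j$ of type $(i,\cdot)$, call the pair $\{i,j\}$ \emph{free}. The selection never inspects these pairs. So, given the selection and all other pairs, the free pairs are independent edges of probability $p$. Let $\nu$ be the vector that counts the free edges present of each type. Its coordinates are independent $\mathrm{Bin}(t,p)$ variables.

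\emph{The grid.} Consider a conditioning for which some configuration of the free pairs has Properties 1 and 2 and no chosen exceptional vertex. Such conditionings have total probability $1-o(1)$. Take $\mu_l$ and $\bar\phi$ from that configuration. The entries $\phi^l_j$, $l\ne i$, used in \eqref{eq:incr} vary only by $O(n^{-2})$ between configurations, so \eqref{eq:phi} holds for them in all configurations.

Measure increments from the configuration with no free edges, in the coordinates
\[
\Delta\Sigma_{ii},\qquad n\,\Delta\Sigma_{il}\ \ (i<l),\qquad n^{3/2}\bigl(\Delta\beta_i-\alpha\bar\phi\,\Delta\Sigma_{ii}\bigr),
\]
which we index by the types. By \eqref{eq:incr} and \eqref{eq:phi}, up to $o(1)$, a free edge of type $(i,i)$, $(i,l)$ or $(i,0)$ contributes respectively
\[
v_i,\qquad v_i-\frac{a^2n}{bw}\,\e_{(i,l)},\qquad v_i-\frac{an^2}{bw^2}\,\e_{(i,0)} .
\]
Here $v_i$ is a bounded vector whose $(i,i)$ coordinate is $b$ and whose $(l,l)$ coordinates vanish for $l\ne i$. These vectors form a basis, and the inverse of their matrix is bounded. Hence there is an invertible affine map $\Lambda$, depending on the conditioning, such that $\Lambda(\Sigma,\beta)=\nu+o(1)$ uniformly.

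Let $\mathcal Z$ be the set of values of $\nu$ over the configurations with $\Psi(\Sigma,\beta)=0$. We claim that, for large $n$ and every such conditioning, some nonzero polynomial of degree at most $\deg\Psi$ vanishes on $\mathcal Z$. Otherwise take a sequence of counterexamples with $n\to\infty$. Along a subsequence the set $\mathcal Z$ is constant, and the polynomials $\Psi\circ\Lambda^{-1}$, scaled to have coefficient vectors of norm one, converge. The limit is nonzero and vanishes on $\mathcal Z$, a contradiction.

Each coordinate of $\nu$ has atoms at most $C/\sqrt t$. By the usual Schwartz--Zippel induction, $\PP(\nu\in\mathcal Z)\le C\deg\Psi/\sqrt t$. Since $t$ is arbitrary, the lemma follows.\qed

\section{Proof of Lemma \ref{lem:equi}}\label{ap:equi}

We take a union bound over $y\neq0$ and $\lambda\in\mathbb F_r$ with $My=\lambda\one$. Note that $r$ divides none of $a$, $b$ and $b-a$.

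Suppose first that only one value $\theta$ is taken by $y$ at least $m$ times. There are $e^{o(n)}$ such vectors. Choose $j$ with $ay_j\ne b\theta$: take $y_j=\theta$ if $\theta\ne0$, and $y_j\ne0$ otherwise. Condition on the edges not meeting $j$. For each $i\ne j$ with $y_i=\theta$, at most one value of $A_{ij}$ gives $(My)_i=\lambda$. The probability is thus at most $(1-\kappa)^{n/2}$, and w.h.p. no such $y$ occurs.

Suppose next that two values are each taken at least $m$ times. Let $S$ consist of $m$ vertices with each of these values, and condition on all edges except those between $S$ and its complement. The pairs $(d_i,(Ay)_i)\in\mathbb F_r^2$, $i\notin S$, are then independent, and each takes any given value with probability $(1+o(1))r^{-2}$. If $y$, $\lambda$ and $d$ modulo $r$ are prescribed, then $My=\lambda\one$ prescribes all these pairs. This has probability at most $r^{-2n}e^{o(n)}$. By Chernoff's bound, at most $r^{2n}e^{-c_rn}$ pairs $(d,y)\in\mathbb F_r^{2n}$ violate the stated frequencies, where $c_r>0$. The union bound over these pairs and $\lambda$ tends to zero.\qed

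\end{document}
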